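# Memory versus Samples in Learning Quasi-optimal Action Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-optimal learning recommends a region of doses at each state instead of a single dose. Such a recommendation should be *safe*: every way of choosing from the regions loses at most $\epsilon$. It should also be *retentive*: the optimal treatment stays available in all but a fraction $\alpha$ of episodes. We determine, up to logarithmic factors, how many independent offline transitions this requires. The setting is a discounted decision process with a sufficiently large finite state space, an $m$-dimensional action, dynamics that are $\beta$-Hölder in the action ($\beta\le1$), and small $\epsilon$ and $\alpha$.

Let $H$ be the effective horizon. Under full coverage, one $\epsilon$-optimal policy costs $n_0(\epsilon)\propto H^3\epsilon^{-2}(H^2/\epsilon)^{m/\beta}$ samples. Regions that depend only on state and time cost $n_0(\epsilon/H)$, which with two actions means $H^5$ instead of $H^3$. For fixed $\alpha$, one randomly updated bit of memory removes the extra powers of $H$. With unrestricted memory the cost is $n_0(\epsilon/\min\{H,\log(1/\alpha)\})$. For time-homogeneous finite memory, we find the whole trade-off to within one memory state. If the data cover only the optimal policy, the memoryless and unrestricted costs are both multiplied by $1/\alpha$.

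## 1 Introduction

A decision-support system for chronic disease is often more useful when it reports a range of acceptable doses and leaves the choice to the clinician. Li, Zhou and Zhu (2023) pursue this idea for continuous actions. Their quasi-optimal policy is supported on a superlevel set $\mathcal W_s$ of a fitted action-value function, and doses outside $\mathcal W_s$ are screened out. Their finite-sample theory concerns the loss and the value function. It leaves open what can be promised about the learned regions, and how much data a promise costs.

Two promises are needed. A clinician who stays inside the regions should obtain a near-optimal outcome, however the doses are chosen. The regions should also keep the optimal treatment available, since otherwise any single near-optimal policy would count as an answer.

In sequential problems these promises conflict. Suppose a patient can be maintained in either of two conditions, and moving between them has a small cost. If the data cannot tell which condition is better, each move may be optimal, so both must be allowed. A clinician can then move back and forth and pay the cost at every visit. No plausible optimal policy does this, but a region that sees only the current state cannot prevent it.

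We quantify this conflict and show how memory resolves it. Our contributions are as follows.

- We construct regions that narrow as the clinician departs from the estimated best action. On arbitrary state and action spaces, they are safe and retentive whenever the accumulated Bellman residual of the fitted Q-function is small (Theorems 4.1 and 4.2).
- For finite states, Hölder dynamics and full coverage, we show that memoryless regions with tolerance $\epsilon$ cost as much as one policy with accuracy $\epsilon/H$. The lower bound applies to every estimator (Theorem 6.1).
- In the same model with enough states, we determine the cost with unrestricted memory. We also determine the cost with $M$ memory states, up to replacing $M$ by $M-1$ (Theorem 6.2).
- With enough states and coverage of the optimal policy alone, we show that retention costs a further factor $1/\alpha$, even with unrestricted memory (Theorem 6.3).

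All rates hold up to logarithmic factors, for independent transitions and for small tolerances and failure probabilities. Section 6 gives the exact ranges.

## 2 Related Works

Fard and Pineau (2011) formalized set-valued policies whose worst selection is near-optimal, and Tang et al. (2020) gave a model-free learning method for them. Song and Marrero (2026) require state-wise menus to be near-optimal over a set of models. These menus, like the regions of Li, Zhou and Zhu (2023), are memoryless.

Retaining the best action is the goal of action elimination (Even-Dar et al., 2006) and of set-valued treatment rules for a single decision (Fuentes-Vicente et al., 2026). Si and Wei (2026) separate the loss due to filtering from the loss due to selection. We know of no earlier minimax analysis of retention and worst-case selection together in a sequential problem.

For a single policy with finitely many actions, the cubic dependence on $H$ is known with a generative model (Azar et al., 2013; Agarwal et al., 2020) and under single-policy coverage (Li et al., 2024). Our estimator is assembled from that literature. It uses Bernstein-type pessimism, the absorbing-state argument of Agarwal et al., and a monotone penalty in the spirit of Zhang et al. (2021). The slowly dying states in our lower bounds come from Azar et al.

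Several other ingredients are also known. Wray et al. (2015) divide a global slack by the horizon, and Sootla et al. (2022) carry a remaining budget in the state. Xie and Jiang (2020) use the telescoping identity (2) below. Our finite-memory rule is a probabilistic counter in the sense of Morris (1978), and our lower bound for finite memory uses an extrapolation inequality of the type studied by Turán (1984).

## 3 Preliminaries

**Notations.** We write $x_+=\max\{x,0\}$ and use $\|\cdot\|$ for the supremum norm. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters $m,\beta,L,h_0$ of Section 6.

**Background.** A Markov decision process has states $\mathcal S$, actions $\mathcal A$, initial law $\nu$ and discount factor $\gamma<1$. The kernel $\mathbf P(\cdot\mid s,a)$ is the joint law of the reward $R\in[0,1]$ and the next state $S'$. Put
$$H=\frac1{1-\gamma},\qquad q_v(s,a)=\mathbb E[R+\gamma v(S')\mid s,a].$$

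We represent discounting by an independent, unobserved episode length $\tau$ with $\mathbb P(\tau>t)=\gamma^t$. Policies may be randomized and history dependent. For a function $f$ on $\mathcal S\times\mathcal A$, let
$$\Sigma_\pi[f]=\mathbb E_\pi\sum_{t<\tau}f(S_t,A_t)=\mathbb E_\pi\sum_{t\ge0}\gamma^tf(S_t,A_t),\qquad S_0\sim\nu .$$
We write $\Sigma^s_\pi[f]$ when $S_0=s$. The return of $\pi$ is $J(\pi)$, and its value function is $V^\pi$.

Fix a deterministic stationary policy $\pi^*$ that is optimal from every state, and write $J^*,V^*,Q^*$ for its return and value functions. With $\Delta(s,a)=V^*(s)-Q^*(s,a)$, telescoping gives
$$J^*-J(\pi)=\Sigma_\pi[\Delta].\tag{1}$$

**Screens.** A *screen* offers a nonempty region $\mathcal W_t\subseteq\mathcal A$ at time $t$. The region is a measurable function of the history up to $S_t$ and of an independent random seed, and it comes with a measurable default action. A policy, which may look at the offered regions, is *compliant* if $A_t\in\mathcal W_t$ for all $t$. An action outside $\mathcal W_t$ is *vetoed*.

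**Definition 3.1.** A screen is *$\epsilon$-safe* if $J(\pi)\ge J^*-\epsilon$ for every compliant $\pi$. It is *$\alpha$-retentive* if, when $\pi^*$ is run, the probability of a veto at some time $t<\tau$ is at most $\alpha$.

We consider two restricted kinds of screens.

- A screen is *memoryless* if $\mathcal W_t$ depends only on $t$, $S_t$ and the seed.
- An *$M$-state screen* is a time-homogeneous randomized automaton. Its memory $z_t$ takes $M$ values and starts from a fixed one. The law of $\mathcal W_t$ is determined by $(z_t,S_t)$, and the law of $z_{t+1}$ by $(z_t,S_t,\mathcal W_t,A_t,R_t)$.

## 4 Methodology

In this section $\mathcal S$ and $\mathcal A$ are arbitrary. Let $\widehat Q$ be any bounded function that has a measurable greedy policy. Define its value, estimated gap and Bellman residual by
$$\widehat V(s)=\max_a\widehat Q(s,a),\qquad \widehat\Delta=\widehat V-\widehat Q,\qquad e=q_{\widehat V}-\widehat Q .$$
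The mean reward at $(s,a)$ equals $\widehat V(s)-\gamma\mathbb E[\widehat V(S')\mid s,a]+e(s,a)-\widehat\Delta(s,a)$. Summing along a trajectory gives, for every policy,
$$V^\pi(s)=\widehat V(s)+\Sigma^s_\pi[e]-\Sigma^s_\pi[\widehat\Delta].\tag{2}$$

### 4.1 Budgeted Regions

By (2), a small residual controls the *total* estimated gap along the optimal trajectory. A fixed threshold allows this total to be spent again at every step. The *budget screen* allows it to be spent once:
$$\mathcal W_t=\Big\{a:\ \widehat\Delta(S_t,a)\le\Big(b-\sum_{i<t}\widehat\Delta(S_i,A_i)\Big)_+\Big\}.$$
Each region is still a superlevel set of $\widehat Q$. In particular, it is an interval when $\widehat Q$ is concave in a scalar dose.

**Theorem 4.1 (Budgeted regions).** *Suppose $|\Sigma_\pi[e]|\le\eta$ for all policies, and let $b>0$. The budget screen is $(b+2\eta)$-safe. Any policy $\pi$ is vetoed before $\tau$ with probability at most $(J^*-J(\pi)+2\eta)/b$.*

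The theorem applies to any function approximator. For example, suppose all normalized discounted occupancy measures have density at most $C$ with respect to the data distribution. Then one may take $\eta=H\sqrt C\,\|e\|_{L^2}$, with the norm taken under the data distribution.

### 4.2 Regions with Finite Memory

A few credits can replace the real-valued budget. Fix $\eta>0$, $\alpha\in(0,1)$ and an integer $j\ge1$, and put $p=(\alpha/2)^{1/j}$. The *$j$-credit screen* starts with $j$ credits and works as follows.

- While a credit remains, it offers $\{a:\widehat\Delta(S_t,a)\le2\eta\}$. It then removes one credit with probability $\min\{1,\,p\,\widehat\Delta(S_t,A_t)/(2\eta)\}$.
- Once no credit remains, it offers only the greedy actions.

This is a $(j+1)$-state screen. For $j=1$ its memory is one bit.

**Theorem 4.2 (Safety and retention).** *Suppose that:*

*(a) $\Sigma^s_\pi[e]\ge-\eta$ for all $s$ and $\pi$;*

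*(b) $\Sigma_{\pi^*}[e]\le\eta$, and $\Sigma^s_{\pi^*}[e]\le\eta$ for all $s$ in some set $G$;*

*(c) $\pi^*$ visits a state outside $G$ before $\tau$ with probability at most $\alpha/2$.*

*Then each of the following screens is $\alpha$-retentive, and is safe with the stated tolerance.*

| Screen | Tolerance |
|---|---|
| Memoryless regions $\{a:\widehat\Delta(s,a)\le2\eta\}$ | $2\eta\,(1+H)$ |
| $j$-credit screen | $2\eta\,\big(1+j(2/\alpha)^{1/j}\big)$ |
| Budget screen with $b=4\eta\log(4/\alpha)$ | $2\eta\,\big(1+2\log(4/\alpha)\big)$ |

*If $G=\mathcal S$, the memoryless regions are $0$-retentive.*

Condition (a) holds whenever $e\ge0$, and the other two conditions involve only the optimal policy. We therefore use a pessimistic estimator.

## 5 Practical Implementation

From now on $\mathcal S$ has $N$ elements and $\mathcal A=[0,1]^m$. By convention, $m=0$ means $\mathcal A=\{0,1\}$. The data are $n$ independent copies of $(S,A,R,S')$. The pair $(S,A)$ has density $\rho$ with respect to counting measure on $\mathcal S$ times the uniform distribution on $\mathcal A$.

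Fix an accuracy $\eta\in(0,1]$ and a failure probability $\delta$. The constants $L,\beta,h_0$ are those of Assumptions 6.1 and 6.2 below. Let $h$ be the largest reciprocal of an integer with $h\le h_0$ and $Lh^\beta\le\eta/(48H^2)$. Split $\mathcal A$ into $K=h^{-m}$ cubes of side $h$. For $m=0$, use the two singletons and set $K=2$ and $h=0$. Put
$$B=LHh^\beta+\frac2n,\qquad \iota=\log\frac{5NK(nH+1)}{\delta}.$$

A *cell* $x=(s,I)$ consists of a state and a cube, and $n_x$ is the number of observations in it. For $v\in[0,H]^{\mathcal S}$, let $\bar Y_x(v)$ and $\widehat\sigma_x^2(v)$ be the empirical mean and variance of $Y=R+\gamma v(S')$ in the cell, both normalized by $n_x$. Define
$$\operatorname{pen}_x(v)=\min_{0<\lambda\le1/(2H)}\Big\{\lambda\widehat\sigma_x^2(v)+\frac{2\iota}{\lambda n_x}\Big\},\qquad \widehat{\mathcal B}_xv=\big(\bar Y_x(v)-\operatorname{pen}_x(v)-B\big)_+ .$$
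Set $\widehat{\mathcal B}_xv=0$ if $n_x=0$.

**Algorithm 1: Offline screening**

1. Compute the fixed point $\widehat V(s)=\max_I\widehat{\mathcal B}_{(s,I)}\widehat V$.
2. Set $\widehat Q(s,a)=\widehat{\mathcal B}_{(s,I)}\widehat V$ for $a\in I$.
3. Return one of the screens of Theorem 4.2.

The map in step 1 is a $\gamma$-contraction (Appendix A.2), so iterating it converges geometrically.

## 6 Theory

**Assumption 6.1 (Smoothness).** For fixed $\beta\in(0,1]$ and $L\ge5$, and for all $s,a,a'$,
$$\mathrm{TV}\big(\mathbf P(\cdot\mid s,a),\mathbf P(\cdot\mid s,a')\big)\le L\|a-a'\|^\beta .$$

**Assumption 6.2 (Coverage).** One of the following holds.

- *Full coverage:* $\rho(s,a)\ge1/(CN)$ everywhere.
- *Partial coverage:* $\rho(s,a)\ge d^*(s)/C$ whenever $\|a-\pi^*(s)\|\le h_0$.

Here $d^*(s)=(1-\gamma)\sum_t\gamma^t\mathbb P_{\pi^*}(S_t=s)$, and $h_0\in(0,1)$ is fixed.

An instance consists of a decision process, its policy $\pi^*$ and the density $\rho$. A learner *succeeds* if, on every instance satisfying the assumptions, its screen is $\epsilon$-safe and $\alpha$-retentive with probability at least $1-\delta$. Thus $\delta$ refers to the training data and $\alpha$ to a future episode.

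Let $n_{\rm ml}$, $n_{[M]}$ and $n_{[\infty]}$ be the least sample sizes at which some learner succeeds with memoryless, $M$-state and unrestricted screens. Let $n_{\rm pol}$ be the least sample size for returning one $\epsilon$-optimal stationary policy with probability at least $1-\delta$. Define
$$n_0(\epsilon)=\frac{CNH^3}{\epsilon^2}\Big(\frac{H^2}{\epsilon}\Big)^{m/\beta},\qquad \mathsf L=\log\frac{CNH}{\epsilon\delta},$$
$$\Psi_M=\min\Big\{H,\ \min_{1\le j\le M}j\,\alpha^{-1/j}\Big\}.$$
We set $\Psi_0=H$, and $\Psi_M=H$ when $\alpha=0$.

The three theorems below assume
$$H\ge2,\quad C\ge6,\quad N\ge200,\quad 0\le\alpha\le10^{-4},\quad 0<\delta\le10^{-4},\quad 0<\epsilon\le \frac{c_0}{\log N},\tag{3}$$
where $c_0$ is a small absolute constant. These restrictions serve the lower bounds, and we have not optimized them. In this range, $\Psi_\infty\asymp\min\{H,\log(1/\alpha)\}$.

**Theorem 6.1 (Memoryless regions).** *Under Assumption 6.1, full coverage and (3),*
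$$n_0(\epsilon)\lesssim n_{\rm pol}\lesssim n_0(\epsilon)\,\mathsf L,\qquad n_0(\epsilon/H)\lesssim n_{\rm ml}\lesssim n_0(\epsilon/H)\,\mathsf L .$$

Memoryless regions therefore need $H^{2+m/\beta}$ times as much data as one policy, up to a logarithm. This applies to quasi-optimal regions under any data-driven choice of threshold or regularization parameter. The obstacle is also present without any roughness: the lower bound $CNH^5/\epsilon^2$ holds even when every $Q^*(s,\cdot)$ is affine in a scalar dose (Remark A.1).

**Theorem 6.2 (Memory versus samples).** *Suppose Assumption 6.1, full coverage and (3) hold.*

*(i) If $N\ge200+\Psi_\infty^2$, then*
$$\frac{n_0(\epsilon/\Psi_\infty)}{\log N}\lesssim n_{[\infty]}\lesssim n_0(\epsilon/\Psi_\infty)\,\mathsf L .$$

*(ii) If $\alpha>0$ and $N\ge2/\alpha$, then for every $M\ge1$,*
$$\frac{n_0(\epsilon/\Psi_M)}{\log N}\lesssim n_{[M]}\lesssim n_0(\epsilon/\Psi_{M-1})\,\mathsf L .$$

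With one bit the cost is at most of order $n_0(\alpha\epsilon)\,\mathsf L$, which has the same power of $H$ as learning one policy. With any fixed amount of memory, the cost grows as a power of $1/\alpha$ until it reaches the memoryless cost. A screen with $\lceil\log(1/\alpha)\rceil+1$ memory states attains the unrestricted rate.

Part (i) includes $\alpha=0$. If no optimal trajectory may ever be vetoed and $N\ge200+H^2$, then memory saves at most logarithmic factors.

**Theorem 6.3 (Partial coverage).** *Under Assumption 6.1, partial coverage and (3), with $\alpha>0$ and $N\ge1/\alpha$,*
$$\frac{n_0(\epsilon/H)}{\alpha}\lesssim n_{\rm ml}\lesssim\frac{n_0(\epsilon/H)}{\alpha}\,\mathsf L,\qquad \frac{n_0(\epsilon)}{\alpha}\lesssim n_{[\infty]}\lesssim\frac{n_0(\epsilon)}{\alpha}\,\mathsf L\,\log^{2+m/\beta}\frac1\alpha .$$

The factor $1/\alpha$ arises when a treatment is optimal for a small subgroup that the data cannot identify. The data may then contain few patients on that treatment. Retention forces the screen to offer it to most subgroups, and safety requires it to be well understood.

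## 7 Conclusions

In the models studied here, safe and retentive regions are polynomially more expensive in the horizon than a single policy if they depend only on state and time. For a fixed permitted fraction of vetoed episodes, letting the regions respond to past choices removes this cost. The construction is a post-processing step for a fitted Q-function.

The matching bounds assume finitely many states, independent transitions and $\beta\le1$. We have not treated dependent trajectories, higher smoothness, or action-value functions with curvature bounded away from zero. The gap of one memory state in Theorem 6.2 remains open for $M\ge2$.

## References

- Agarwal, A., Kakade, S. and Yang, L. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Audibert, J.-Y., Munos, R. and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
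- Azar, M., Munos, R. and Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Fard, M. and Pineau, J. (2011). Non-deterministic policies in Markovian decision processes. *JAIR* 40.
- Fuentes-Vicente, L., Even, M., Dormion, G., Chambaz, A., Shalit, U. and Josse, J. (2026). Set-valued policy learning. arXiv:2605.19830.
- Li, G., Shi, L., Chen, Y., Chi, Y. and Wei, Y. (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics* 52.
- Li, Y., Zhou, W. and Zhu, R. (2023). Quasi-optimal reinforcement learning with continuous actions. arXiv:2301.08940.
- Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM* 21.
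- Si, W. and Wei, H. (2026). Reinforcement learning with conformal action sets: an application to sequential recommendation. arXiv:2610.08743.
- Song, Z. H. and Marrero, W. (2026). Flexible near optimal policies under model uncertainty. arXiv:2611.38300.
- Sootla, A. et al. (2022). Sauté RL: almost surely safe reinforcement learning using state augmentation. *ICML*.
- Tang, S., Modi, A., Sjoding, M. and Wiens, J. (2020). Clinician-in-the-loop decision making: reinforcement learning with near-optimal set-valued policies. *ICML*.
- Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.
- Wray, K., Zilberstein, S. and Mouaddib, A.-I. (2015). Multi-objective MDPs with conditional lexicographic reward preferences. *AAAI*.
- Xie, T. and Jiang, N. (2020). Q* approximation schemes for batch reinforcement learning: a theoretical comparison. *UAI*.
- Zhang, Z., Ji, X. and Du, S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

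## Appendix A: Technical Proofs

### A.1 Proofs on Safety and Retention

**Proof of Theorem 4.1.** Average (2) over $\nu$. Applied to the greedy policy and to $\pi^*$, it gives $|\mathbb E_\nu\widehat V-J^*|\le\eta$. Hence, for every $\pi$,
$$\big|\Sigma_\pi[\widehat\Delta]-(J^*-J(\pi))\big|\le2\eta .$$
A compliant policy has $\sum_t\widehat\Delta(S_t,A_t)\le b$, which proves safety. A veto before $\tau$ implies $\sum_{t<\tau}\widehat\Delta(S_t,A_t)>b$, so Markov's inequality proves the second claim. ∎

**Proof of Theorem 4.2.** *Safety.* By (2) and (b), $\mathbb E_\nu\widehat V\ge J^*-\eta$. By (2) and (a), every policy then satisfies
$$J^*-J(\pi)\le2\eta+\Sigma_\pi[\widehat\Delta].\tag{4}$$
For a compliant policy, $\Sigma_\pi[\widehat\Delta]$ is at most $2\eta H$ under the memoryless regions and at most $b$ under the budget screen. Under the credit screen, $p\,\Sigma_\pi[\widehat\Delta]/(2\eta)$ is the expected number of credits removed before $\tau$. This is at most $j$.

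*Retention.* Applying (2) and (a) to the greedy policy gives $\widehat V\le V^*+\eta$. Therefore
$$\Sigma^s_{\pi^*}[\widehat\Delta]=\widehat V(s)-V^*(s)+\Sigma^s_{\pi^*}[e]\le2\eta\qquad(s\in G).\tag{5}$$
In particular, $\widehat\Delta(s,\pi^*(s))\le2\eta$ on $G$. This settles the memoryless case.

Now run $\pi^*$, and let $\tau'$ be the minimum of $\tau$ and the first time outside $G$. By (c), it suffices to bound the probability of a veto before $\tau'$ by $\alpha/2$.

For the credit screen, (5) shows that from any state the probability of losing a credit before $\tau'$ is at most $p$. By the strong Markov property, all $j$ credits are lost before $\tau'$ with probability at most $p^j=\alpha/2$.

For the budget screen we use Khasminskii's moment argument. Put $X=\sum_{t<\tau'}\widehat\Delta(S_t,A_t)$. Then
$$X^k\le k!\sum_{t_1\le\dots\le t_k<\tau'}\ \prod_{i=1}^k\widehat\Delta(S_{t_i},A_{t_i}).$$
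Sum over $t_k,\dots,t_1$ in turn, each time using the Markov property and (5). This gives $\mathbb EX^k\le k!(2\eta)^k$. Hence $\mathbb E\exp\{X/(4\eta)\}\le2$, and $\mathbb P(X>b)\le\alpha/2$. ∎

### A.2 Proofs of the Upper Bounds

For $v\in[0,H]^{\mathcal S}$, all observations $Y_i$ lie in $[0,H]$. The partial derivatives of $\bar Y_x-\lambda\widehat\sigma_x^2$ with respect to the $Y_i$ are $\{1-2\lambda(Y_i-\bar Y_x)\}/n_x$. For $\lambda\le1/(2H)$ they are nonnegative and sum to one.

Thus $\bar Y_x-\operatorname{pen}_x$ and $\widehat{\mathcal B}_x$ are $\gamma$-Lipschitz in $v$. Since $\widehat{\mathcal B}_x$ takes values in $[0,H]$, the fixed point in Algorithm 1 exists and is unique.

Let $\rho_x$ be the probability of cell $x$. Let $\varsigma_v^2(s,a)$ be the variance of $R+\gamma v(S')$ given $(s,a)$.

**Lemma A.1.** *Under Assumption 6.1, the following holds with probability at least $1-\delta$. For all cells $x=(s,I)$, all $a\in I$ and all $0<\lambda\le1/(2H)$,*
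$$0\le e(s,a)\le4\lambda\,\varsigma^2_{\widehat V}(s,a)+4B+\frac{10\iota}{\lambda n\rho_x}.$$

**Proof.** For $y\in[0,H]$, let $v^{s,y}$ solve the fixed-point system with the equation at $s$ replaced by $v(s)=y$. By contraction, $\|v^{s,y}-v^{s,y'}\|\le|y-y'|$. By uniqueness, $v^{s,\widehat V(s)}=\widehat V$. Given the cell of each observation, $v^{s,y}$ is independent of the outcomes observed at $s$.

We use Theorem 1 of Audibert et al. (2009). For $k$ i.i.d. variables in $[0,H]$ with empirical variance $\widehat\sigma^2$, it states that the empirical mean is within $\sqrt{2\widehat\sigma^2\iota/k}+3H\iota/k$ of the mean with probability at least $1-3\exp(-\iota)$. Our penalty dominates this quantity, because
$$\lambda\widehat\sigma^2+\frac{\iota}{2\lambda k}\ge\sqrt{\frac{2\widehat\sigma^2\iota}{k}},\qquad \frac{3\iota}{2\lambda k}\ge\frac{3H\iota}{k}.$$

Fix a nonempty cell and $v=v^{s,y}$. Let $\mu_x$ and $\sigma_x^2$ be the mean and variance of $Y$ in the cell. Since $\exp(z)\le1+2z$ on $[0,1]$, we have $\mathbb E\exp\{(Y-\mu_x)^2/H^2\}\le\exp(2\sigma_x^2/H^2)$. Together with Chernoff's method, these facts give, with probability at least $1-4\exp(-\iota)$,
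$$|\bar Y_x(v)-\mu_x|\le\operatorname{pen}_x(v),\qquad \widehat\sigma_x^2(v)\le2\sigma_x^2+H^2\iota/n_x.\tag{6}$$
If $n\rho_x\ge8\iota$, then also $n_x\ge n\rho_x/2$ with probability at least $1-\exp(-\iota)$. By a union bound, with probability at least $1-\delta$ these events hold for all cells and all multiples $y$ of $1/n$ in $[0,H]$.

Choose $y$ on this grid so that $\|v-\widehat V\|\le1/n$. Assumption 6.1 gives
$$|\mu_x-q_v(s,a)|\le LHh^\beta,\qquad \sigma_x^2\le\varsigma_v^2(s,a)+LH^2h^\beta .$$
Also $\varsigma_v^2\le\varsigma_{\widehat V}^2+H/n$, since the two standard deviations differ by at most $1/n$ and each is at most $H/2$.

Replacing $v$ by $\widehat V$ changes each of $q_v$ and $\bar Y_x-\operatorname{pen}_x$ by at most $1/n$. Hence (6) and $q_{\widehat V}\ge0$ yield
$$0\le e(s,a)\le2B+2\operatorname{pen}_x(v),\qquad \operatorname{pen}_x(v)\le2\lambda\varsigma^2_{\widehat V}(s,a)+B+\frac{9\iota}{4\lambda n_x}.$$
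In an empty cell, $e=q_{\widehat V}\ge0$. The upper bound now follows if $n\rho_x\ge8\iota$. Otherwise it follows from $e\le H\le1/(2\lambda)$. ∎

**Lemma A.2.** *On the event of Lemma A.1, conditions (a)–(c) of Theorem 4.2 hold in each of these cases:*

- *full coverage and $n\ge2880\,CNKH^3\iota/\eta^2$, with $G=\mathcal S$;*
- *partial coverage and $n\ge5760\,CNKH^3\iota/(\alpha\eta^2)$.*

**Proof.** Since $e\ge0$, condition (a) holds and $\widehat V\le V^*$. Put $U(s)=\Sigma^s_{\pi^*}[e]$, which is finite. By (2), $\Sigma^s_{\pi^*}[\widehat\Delta]\le U(s)$.

We have $(R+\gamma\widehat V(S'))^2\le\gamma\widehat V(S')^2+2H$ and $q_{\widehat V}^2\ge\widehat Q^2\ge\widehat V^2-2H\widehat\Delta$. Thus
$$\varsigma^2_{\widehat V}(s,a)\le\gamma\mathbb E[\widehat V(S')^2\mid s,a]-\widehat V(s)^2+2H+2H\widehat\Delta(s,a).$$
Telescoping gives $\Sigma^s_{\pi^*}[\varsigma_{\widehat V}^2]\le2H^2+2HU(s)$.

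Let $Z(s)=\Sigma^s_{\pi^*}[\iota/(n\rho_x)]$, where $x$ is the current cell. Sum the bound of Lemma A.1 along $\pi^*$ with $\lambda=\eta/(48H^2)$. Since $8\lambda H\le1/2$, the term in $U$ on the right can be absorbed:
$$U(s)\le16\lambda H^2+8HB+\frac{20Z(s)}{\lambda}\le\frac{2\eta}3+\frac{\eta}{3}\cdot\frac{Z(s)}{z},\qquad z=\frac{\eta^2}{2880H^2}.$$
Here $8HB\le\eta/3$ by the choice of $h$ and the size of $n$. Take $G=\{s:Z(s)\le z\}$.

Under full coverage, $\rho_x\ge1/(CNK)$. Hence $Z\le HCNK\iota/n\le z$ everywhere.

Under partial coverage, the cell of $(s,\pi^*(s))$ has probability at least $d^*(s)/(CK)$. Hence $\mathbb E_\nu Z\le HCNK\iota/n\le\alpha z/2$, which gives (b). The strong Markov property at the first time outside $G$ gives
$$\mathbb E_\nu Z\ge z\,\mathbb P_{\pi^*}(S_t\notin G\text{ for some }t<\tau),$$
which gives (c). ∎

**Upper bounds in Theorems 6.1–6.3.** Since $K\lesssim(H^2/\eta)^{m/\beta}$, Lemma A.2 applies under full coverage at a sample size of order $n_0(\eta)\log\{CNH/(\eta\delta)\}$. We choose $\eta$ as follows.

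- For one policy, take $\eta=\epsilon/2$ and use the greedy policy in (4).
- For memoryless regions, take $\eta=\epsilon/(6H)$.
- For $M$ memory states, take $\eta=\epsilon/(6\Psi_{M-1})$. Use the memoryless regions or the $j$-credit screen, according to which term attains $\Psi_{M-1}$.
- For unrestricted screens, do the same with an $M$ for which $\Psi_{M-1}=\Psi_\infty$.

Under partial coverage the sample size gains a factor $1/\alpha$. The logarithm remains of order $\mathsf L$ because $N\ge1/\alpha$. ∎

### A.3 A Common Construction for the Lower Bounds

Write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one actions. For $0<u\le1/(2H^2)$, put
$$w(a)=(2a_1-1)_+,\qquad \psi(a)=(u-\|a\|^\beta)_+,$$
$$v_0=\frac1{1-\gamma^2},\qquad v_1=\frac1{1-\gamma(\gamma+u)},\qquad c=\frac{\gamma^2(v_1-v_0)}4 .$$
When $m=0$, read $a_1=\|a\|=a$. Since $v_1-v_0=\gamma uv_0v_1$ and $H/2\le v_0\le v_1\le H$, we have $uH^2/128\le c\le1$.

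There is an absorbing state $\dagger$ with zero reward, and any unused states are copies of it. A *site* $x$ is a state with a label $\omega_x$, equal to $1$ (good) or $0$ (bad). Action $a$ at site $x$ has the following effects.

- The reward is Bernoulli with mean $1-cw(a)$, independently of the transition.
- The process survives with probability $\gamma+\omega_x\psi(a)$, and otherwise moves to $\dagger$.
- If it survives, it *jumps* with probability $w(a)$ and otherwise stays at $x$.

A jump leads to a site, by a rule specified below. The reward, survival and jump contribute at most $2$, $1$ and $2$ to the Hölder constant, so Assumption 6.1 holds.

**Lemma A.3.** *Suppose a jump from any bad site reaches a good site with the same probability $f\ge1/4$. Then it is optimal to play $\mathbf 0$ at good sites and $\mathbf 1$ at bad sites. The optimal values are $v_1$ at good sites and*
$$v_b=v_0+\frac{\gamma^2f(v_1-v_0)-c}{1-\gamma^2(1-f)}\in[v_0,v_1]$$
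*at bad sites. At good sites, $\Delta(x,a)\ge cw(a)$. At bad sites, $\Delta(x,a)=(1-w(a))(1-\gamma^2)(v_b-v_0)$.*

**Proof.** We verify the Bellman equation for the stated values. At a good site, the action value is at most $1-cw(a)+\gamma(\gamma+u)v_1=v_1-cw(a)$, with equality at $\mathbf 0$.

The number $v_b$ solves $v_b=1-c+\gamma^2\{fv_1+(1-f)v_b\}$. At a bad site, the action value is therefore $(1-w(a))(1+\gamma^2v_b)+w(a)v_b$. Subtracting this from $v_b$ gives the stated gap, which is nonnegative and vanishes at $\mathbf 1$. ∎

**Information in the data.** In all our instances the logged actions are uniform, and each site has the same probability $\varrho$. The bump $\psi$ is supported on a set of measure at most $u^{m/\beta}$. Under either label, the survival indicator has variance at least $1/(4H)$.

Changing one label therefore changes the law of one observation by $\chi^2$-divergence at most $\kappa/n$, where
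$$\kappa=4nH\varrho\,u^{2+m/\beta}.$$
Changing two labels changes the law of the whole sample by Kullback–Leibler divergence at most $2\kappa$. By Pinsker's inequality, the total variation distance is at most $\sqrt\kappa$.

**Form of the arguments.** Each argument below proves the following statement for some $\Psi\ge1$, some threshold $\kappa_0$ and an absolute constant $c_1$:
$$\text{if }\kappa\le\kappa_0\text{ and the learner succeeds, then }\epsilon\ge c\Psi/c_1.\tag{7}$$
Take $u=256c_1\epsilon/(\Psi H^2)$, which is admissible by (3). Then $c\Psi/c_1\ge2\epsilon$, so success forces $\kappa>\kappa_0$. This means
$$n\gtrsim\frac{\kappa_0}{CN\varrho}\,n_0(\epsilon/\Psi).\tag{8}$$
Under full coverage, we give every state probability $\varrho=1/(CN)$ and add the remaining mass to $\dagger$. We write $D$ for the data together with the learner's randomness.

### A.4 Proofs of the Lower Bounds in Theorems 6.1 and 6.3

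In this subsection the sites come in pairs. Exactly one site of each pair is good, and a jump leads to the other site of the pair. Thus $f=1$ and $v_b-v_0=3c$.

**One policy.** Use one pair and start at its site $x$. Let $\bar w$ be the mean of $w(A)$ at $x$ under a stationary policy. The expected discounted time at $x$ is at least $1/(\bar w+2/H)$.

By (1) and Lemma A.3, the loss is at least $c/3$ if $x$ is good and $\bar w\ge1/H$. It is at least $c/2$ if $x$ is bad and $\bar w<1/H$. A successful learner with $\epsilon<c/3$ thus identifies the label with error probability at most $\delta$. This is impossible when $\kappa\le1/4$, which proves (7) with $\Psi=1$.

**Instances for screens.** Use $k=\lfloor N/4\rfloor$ pairs, a start state $o$, an absorbing state $\star$, and $\ell$ *gates*. Take $\ell=1$ under full coverage and $\ell=\lfloor10^{-4}/\alpha\rfloor$ under partial coverage. Together with $\dagger$, this uses at most $N$ states.

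- At $o$ the reward is zero. Under any action, the process stays with probability $\gamma$ and otherwise moves to a uniform gate.
- At a gate the reward is zero. The process moves to a uniform site with probability $w(a)$, and otherwise to $\star$.
- At $\star$ the reward is Bernoulli with mean $(1-\gamma)(v_1+v_b)/2$.

All actions at a gate are then optimal. Let $\pi_{j,\omega}$ play $\mathbf 1$ at gate $j$ and at the bad sites, and $\mathbf 0$ elsewhere. This policy is optimal, and we take it as $\pi^*$.

Under partial coverage, give each site probability $\varrho=1/(C\ell k)$ and each gate probability $1/(C\ell)$. Give $o$ and $\star$ probability $1/C$ each, and give the rest to $\dagger$. The rest is at least $1-5/C\ge1/C$. The coverage condition holds, because $\pi_{j,\omega}$ reaches a given gate with probability $1/\ell$ and a given pair with probability $1/(\ell k)$.

Under either kind of coverage, $CN\varrho\le5/\ell$, and the law of $D$ does not depend on $j$.

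**Step 1: retention forces the screen to allow jumps.** Choose the good site of each pair independently and uniformly. Consider the run that plays $\mathbf 0$ at $o$ and $\mathbf 1$ at whichever gate it meets. It reaches a uniform site $X$ at some time $T$, and its law up to then does not depend on $\omega$. We have
$$\mathbb P(T<\tau)=\frac{\gamma^2}{1+\gamma}\ge\frac16 .$$
Let $\widetilde{\mathbb P}$ be the joint law of the labels, $D$, the seed and this run, conditioned on $T<\tau$. Under this law, $\widetilde{\mathbb P}(T=t)=(1-\gamma^2)\gamma^{2(t-2)}$ for $t\ge2$.

Let $\mathcal V$ be the event that the run is vetoed before $T$ or that $\mathbf 1\notin\mathcal W_T$. With probability at least $1/(12\ell)$, the run uses gate $j$, the site $X$ is bad, and $T<\tau$. In that case $\mathcal V$ is a veto of $\pi_{j,\omega}$. Averaging the retention guarantee over $j$, $\omega$ and $D$ gives
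$$\widetilde{\mathbb P}(\mathcal V\mid X\text{ bad})\le\delta+12\ell\alpha .$$

Given the run, the seed and the labels of the other pairs, $\mathcal V$ depends only on $D$. Swapping the two labels in the pair of $X$ changes its probability by at most $\sqrt\kappa$. For $\kappa\le10^{-5}$, both $\widetilde{\mathbb P}(\mathcal V\mid X\text{ good})$ and $\widetilde{\mathbb P}(\mathcal V)$ are therefore at most
$$\zeta=\delta+12\ell\alpha+\sqrt\kappa\le1/130 .$$

**Step 2: unrestricted screens.** Consider the compliant policy that follows the run and then plays $\mathbf 1$ at $X$. It uses the default action from the first veto onward, and after time $T$. By (1) and Lemma A.3, its loss is at least $c\,\Theta/6$, where
$$\Theta=\widetilde{\mathbb P}(X\text{ good},\ \mathcal V^c\mid\omega,D).$$
We have $0\le\Theta\le1$ and $\mathbb E\Theta\ge(1-\zeta)/2\ge3/8$. So $\Theta\ge1/4$ with probability at least $1/8>\delta$, and success requires $\epsilon\ge c/24$. This is (7) with $\Psi=1$.

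**Step 3: memoryless screens.** Given $D$ and the seed, the regions at all sites and times are fixed, and they are independent of $(X,T)$. Let $O_i$ be the event that at time $T+i$ the action $\mathbf 1$ is allowed at both sites of the pair containing $X$.

Since $X$ is uniform, $\widetilde{\mathbb P}(O_0^c)\le2\zeta$. For $i\le H$, the law of $T+i$ is at most $\gamma^{-2i}\le16$ times the law of $T$. Hence $\widetilde{\mathbb P}(O_i^c)\le32\zeta$.

Modify the policy of Step 2 so that, once at a site, it plays $\mathbf 1$ whenever allowed. Suppose $O_i$ and $O_{i+1}$ hold, and the episode is still running inside the pair at time $T+i+1$. Then the policy plays $\mathbf 1$ at both sites in succession, and one of these two steps has gap at least $c$. Each step is counted for at most two values of $i$.

Generate survival with independent uniform variables, so that a value at most $\gamma$ ensures survival under every action. For $i+1\le H$, these variables and $\tau$ ensure $i+1$ further steps with probability $\gamma^{2(i+1)}\ge1/16$, independently of the regions. The loss is therefore at least $c\lfloor H\rfloor\Theta'/192$, where
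$$\Theta'=\frac1{\lfloor H\rfloor}\sum_{i=0}^{\lfloor H\rfloor-1}\widetilde{\mathbb P}(\mathcal V^c\cap O_i\cap O_{i+1}\mid\omega,D).$$
Since $\mathbb E\Theta'\ge1-65\zeta\ge1/2$, we have $\Theta'\ge1/4$ with probability at least $1/4>\delta$. Success requires $\epsilon\ge cH/1536$. This is (7) with $\Psi=H$.

By (8), $n_{[\infty]}\gtrsim\ell\,n_0(\epsilon)$ and $n_{\rm ml}\gtrsim\ell\,n_0(\epsilon/H)$. Under partial coverage $\ell\asymp1/\alpha$, so both theorems follow. ∎

**Remark A.1.** The proof also works on $\mathcal A=[0,1]$ with $w(a)=a$ and $\psi\equiv u$. Then every $Q^*(s,\cdot)$ is affine and $\kappa=4nH\varrho u^2$, which gives the lower bounds for $m=0$.

### A.5 Proof of the Lower Bounds in Theorem 6.2

Use $k=N-1$ sites with independent uniform labels. The initial state and the destination of each jump are uniform over all sites. Let $\pi_\omega$ play $\mathbf 0$ at good sites and $\mathbf 1$ at bad sites. By Lemma A.3, it is optimal when the fraction $f$ of good sites is at least $1/4$.

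Let $E$ be the event that $f\ge1/4$ and that the screen is $\epsilon$-safe and $\alpha$-retentive for $\pi_\omega$. For a successful learner, Hoeffding's inequality gives $\mathbb P(E^c)\le\delta+\exp(-k/8)$.

**Step 1: fixing a data set.** Put $q=2\log N+10$ and $\kappa_0=1/(2q)$, and assume $\kappa\le\kappa_0$. By (3), the value of $u$ chosen in Appendix A.3 satisfies $2uq\le1$.

Let $\Lambda_x$ be the likelihood ratio of $\omega_x=1$ against $\omega_x=0$. It is a product of $n$ independent factors $1+\xi$ with $\xi\le2u$. Under $\omega_x=0$, we have $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\kappa/n$.

Since $\exp(y)\le1+y+y^2$ for $y\le1$, it follows that $\mathbb E[\Lambda_x^q\mid\omega_x=0]\le\exp(q^2\kappa)$. Under either label, therefore,
$$\mathbb P(\Lambda_x>3)\le3^{1-q}\exp(q^2\kappa)\le3\exp(-5)/N .$$

By a union bound and Markov's inequality, there is a value of $D$ for which all $\Lambda_x\le3$ and $\mathbb P(E\mid D)\ge1/2$. Fix it. The screen is now fixed, and $E$ is a set of label vectors. Under the posterior the labels are independent, and
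$$p_x=\mathbb P(\omega_x=0\mid D)=\frac1{1+\Lambda_x}\ge\frac14 .$$

**Step 2: early vetoes are rare.** Feed the screen independent uniform sites $X_0,X_1,\dots$, with action $\mathbf 1$ and independent Bernoulli$(1-c)$ rewards. Let $T$ be the first time at which $\mathbf 1$ is not offered, and put $F(t)=\mathbb P(T<t)$. We claim that, for $t\ge1$,
$$F(t)\le4\cdot16^t\alpha+12t^2/k.\tag{9}$$

The policy $\pi_\omega$ produces this input for as long as it survives and meets only bad sites. For $\omega\in E$, retention therefore gives
$$\gamma^{2(t-1)}\,\mathbb P\big(T<t,\ \omega_{X_0}=\dots=\omega_{X_{t-1}}=0\big)\le\alpha .$$
Let $\theta_t$ be the posterior probability of $E$ given that the sites $X_0,\dots,X_{t-1}$ are all bad. The conditioning event has posterior probability at least $4^{-t}$. Integrating the last display over $\omega\in E$ under the posterior gives
$$\mathbb E[\mathbb 1\{T<t\}\,\theta_t]\le16^t\alpha .\tag{10}$$

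We next show that $\theta_t$ is usually at least $1/4$. Condition on $X_0,\dots,X_{i-1}$ being bad. The standardized indicators of $\{\omega_x=0\}$ at the remaining sites are orthonormal. Let $b_x$ be their inner products with $\mathbb 1_E$. Bessel's inequality gives $\sum_xb_x^2\le\operatorname{Var}(\mathbb 1_E)\le1/4$.

If $X_i=x$ is a new site, then $\theta_{i+1}-\theta_i=b_x\sqrt{(1-p_x)/p_x}$. If it is an old site, the difference is zero. Thus $\mathbb E(\theta_{i+1}-\theta_i)^2\le3/(4k)$, and Minkowski's inequality gives $\mathbb E(\theta_t-\theta_0)^2\le3t^2/(4k)$.

Since $\theta_0\ge1/2$, we obtain $\mathbb P(\theta_t<1/4)\le12t^2/k$. Together with (10), this proves (9).

**Step 3: late vetoes are unsafe.** Suppose $F(t)\le1/8$, and take any $\omega\in E$. Consider the compliant policy that plays $\mathbf 1$ until it is first unavailable, and then uses the default action. By (1) and Lemma A.3,
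$$\epsilon\ge c\sum_{i<t}\gamma^{2i}\,\mathbb P(T>i,\ \omega_{X_i}=1)\ge c\sum_{i<t}\gamma^{2i}\Big(\frac14-\frac18\Big)\ge\frac{c\min\{t,H\}}{128}.\tag{11}$$
It remains to find a large $t$ with $F(t)\le1/8$.

**Step 4: unrestricted screens.** Take $t=\max\{1,\lfloor\Psi_\infty/20\rfloor\}$. For $0<\alpha\le10^{-4}$, the choice $j=\lceil\log(1/\alpha)\rceil$ shows that $\Psi_\infty\le3.1\log(1/\alpha)$. Hence $16^t\le\alpha^{-1/2}$, and the first term of (9) is at most $1/16$. For $\alpha=0$ this term vanishes.

The second term is at most $1/16$ because $N\ge200+\Psi_\infty^2$. So (11) proves (7) with $\Psi=\Psi_\infty$, and (8) gives part (i).

**Step 5: screens with $M$ memory states.** Now $k\ge1/\alpha$, so (9) gives $F(j)\le80^j\alpha$ for all $j\ge1$. We show that a small automaton cannot increase its veto probability quickly.

Let $\Gamma_{zz'}$ be the probability that, from memory $z$ at a uniform site, the screen offers $\mathbf 1$ and then moves to memory $z'$. The matrix $\Gamma$ is substochastic, so its eigenvalues $\lambda_1,\dots,\lambda_M$ lie in the closed unit disc. Since the sites are independent, $\mathbb P(T=t)=\mathbf a^\top\Gamma^t\mathbf b$ for fixed vectors $\mathbf a$ and $\mathbf b$.

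Newton interpolation of $y\mapsto y^t$ at the eigenvalues, together with the Cayley–Hamilton theorem, gives
$$\Gamma^t=\sum_{i=0}^{M-1}\mathsf h_{t-i}(\lambda_1,\dots,\lambda_{i+1})\prod_{l=1}^{i}(\Gamma-\lambda_lI).$$
Here $\mathsf h_{t-i}$ is the complete homogeneous symmetric polynomial of degree $t-i$, taken to be zero if $t<i$. It has $\binom ti$ monomials, so its modulus is at most $\binom ti$. The product is a polynomial of degree $i$ in $\Gamma$ whose coefficients have absolute sum at most $2^i$. Therefore
$$\mathbb P(T=t)\le\sum_{i=0}^{M-1}\binom ti2^iF(i+1).$$
Summing over the times before $t$, and using $\binom tj\le(3t/j)^j$, gives
$$F(t)\le\sum_{j=1}^M\binom tj2^{j-1}F(j)\le\sum_{j=1}^M\Big(\frac{480\,t}{j\,\alpha^{-1/j}}\Big)^j .$$

If $t\le\Psi_M/4320$, the right side is at most $\sum_{j\ge1}9^{-j}=1/8$. Also $F(1)\le80\alpha\le1/8$. We may therefore take $t=\max\{1,\lfloor\Psi_M/4320\rfloor\}$ in (11). This proves (7) with $\Psi=\Psi_M$, and (8) gives part (ii). ∎
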